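# Smooth Memoryless Feedback Reconciles Safety and Accuracy from Almost Every Feasible State: Uncertain Control-Affine Systems and Spacecraft Boresight Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a smooth controller can meet safety constraints and a prescribed performance envelope without relaxing the envelope and without being trapped in local minima. We consider uncertain control-affine systems with a closed convex input set, and an open set of times and states that is bounded on bounded time intervals. Suppose that, from each point of this set, some sampled strategy with arbitrary memory can stay inside with a margin against worst-case time-varying uncertainty. We prove that a single $C^\infty$ memoryless time-varying feedback then stays inside from almost every initial state, for every plant in the class that is continuously differentiable in the state. For compact input and uncertainty sets and a finite horizon, the hypothesis is also necessary, up to an arbitrarily small enlargement of the set. For boresight alignment without a torque limit, one such feedback serves every inertia matrix, every bounded disturbance signal, and almost every state from which any torque history could satisfy the constraints. The forbidden cones may overlap and move. These are existence results, and the exceptional null set depends on the plant.

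## I. INTRODUCTION

An observation satellite must turn a body-fixed sensor toward a target while avoiding bright bodies, respecting rate limits, and keeping the pointing error below a given envelope. Lei et al. [1] posed this problem for an unknown diagonal inertia matrix. They combined Prescribed Performance Control (PPC) [2], [3] with an Artificial Potential Field (APF), observed that the requirements can conflict, and used a softmax-based switch to relax the envelope online. Their analysis does not bound this relaxation, sets local minima aside, and includes neither disturbances nor a torque limit. It leaves a basic question open: does smooth feedback itself force a concession, or only the physical limits of the plant?

Existing smooth designs rely on geometric structure. Navigation functions [4], their adaptive extension [5], and recent controllers on the sphere [6], [7] give almost global convergence among separated obstacles of special shape. Conflicts between hard and soft constraints are handled in [8] by modifying the funnel online. Planning followed by funnel tracking [9] permits general obstacles, but stores a path for the given initial state.

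General theory points away from smooth feedback. Obstacles obstruct continuous global stabilization [10] and smooth control Lyapunov-barrier functions [11], and the converse theorem in [12] assumes a strictly compatible pair of certificates. General constructions therefore use discontinuous aiming [13], [14], [15] or hybrid logic [16].

Discarding a null set of initial states removes the topological obstruction. Rantzer's density functions certify almost global convergence [17]. They can be added in order to blend controllers [18], and they have been applied to safety [19] and to disturbed systems [20]. Using them for synthesis requires a controller and a density to be found. Rifford [21] obtained smooth almost globally stabilizing feedbacks from asymptotic controllability, for an exactly known system without state constraints. To our knowledge, no earlier result shows that one smooth feedback can deliver the worst-case guarantee of arbitrary strategies, almost everywhere, for a whole class of plants.

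The main contributions are as follows. All concern control-affine systems with a closed convex input set.

1) Let an open set, bounded on bounded time intervals, be defensible with a margin by sampled strategies. Then one smooth memoryless time-varying feedback keeps almost every initial state inside it, for each plant of the class that is $C^1$ in the state (Theorem 1). For compact input and uncertainty sets and a finite horizon, this covers the entire strictly feasible set, and a converse holds up to the boundary (Theorem 2).

2) For time-invariant systems with compact uncertainty, robust asymptotic controllability inside a safe domain yields a time-invariant feedback, smooth off the target. It gives safe convergence from almost every state for each constant parameter value (Theorem 3).

3) For the problem of [1], which has no torque limit, the only obstruction outside a null set is kinematic. No adaptation, envelope relaxation, diagonal inertia, or separation of the cones is needed (Theorem 4).

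The aiming inequality used below is classical [13], [14], the volume arguments follow [17], and adding densities is the idea of [18]. The main new step is Lemma 2, which converts a discontinuous worst-case strategy into one smooth density inequality valid for all plants.

**Notation.** $X$ is a closed embedded smooth submanifold of $\mathbb R^\nu$, and $z=(t,x)\in\mathbb R\times X$. Distances are Euclidean. Divergence, Jacobians and "almost every" refer to the Riemannian volume of $X$. For $\mathcal O\subset\mathbb R\times X$, we write $\mathcal O(t)=\{x:(t,x)\in\mathcal O\}$. Smooth means $C^\infty$.

## II. PROBLEM FORMULATION

### A. Attitude System and Constraints

The attitude $R\in SO(3)$ and body rate $\omega\in\mathbb R^3$ obey

$$\dot R=R\omega^\times,\qquad J\dot\omega=-\omega\times J\omega+u+d. \tag{1}$$

Here $J$ is symmetric positive definite and $d$ is a disturbance. Let $b$ be the unit boresight vector in the body frame. The pointing-forbidden, angular velocity and envelope constraints are

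$$(Rb)^{\mathsf T}c_N(t)<\cos\Theta_N,\qquad |\omega_i|<M_\omega,\qquad 1-(Rb)^{\mathsf T}r(t)<\rho(t), \tag{2}$$

for $N=1,\dots,m$ and $i=1,2,3$. The cone axes $c_N$, the target $r$ and the envelope $\rho$ are continuous on $\mathbb R$. Thus (2) defines an open set of points $(t,R,\omega)$ that is bounded on bounded time intervals.

### B. Uncertain Control-Affine Systems

System (1) is a special case of

$$\dot x=f(z,w)+G(z,w)u,\qquad u\in\mathcal U. \tag{3}$$

We write $F(z,u,w)=(1,f+Gu)$ for the velocity of $z$.

**Assumption 1.** The set $\mathcal U\subset\mathbb R^{n_u}$ is nonempty, closed and convex. The uncertainty $w$ ranges over nonempty compact sets $\mathcal W_1\subset\mathcal W_2\subset\cdots$ in a Euclidean space. The field $f$ and the columns $G_a$ of $G$ are tangent to $X$. They and their first derivatives in $z$ are continuous on each $\mathbb R\times X\times\mathcal W_j$.

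Assumption 1 holds throughout. A known uncertainty bound corresponds to $\mathcal W_j=\mathcal W$ for all $j$.

**Definition 1.** A *plant of level $j$* is a system $\dot x=\tilde f(z)+\tilde G(z)u$ with

$$(\tilde f,\tilde G)(z)\in\operatorname{conv}\{(f,G)(z,w):w\in\mathcal W_j\}\quad\text{for all }z.$$

The maps $\tilde f,\tilde G$ are measurable in $t$ and $C^1$ in $x$, with $x$-derivatives bounded on compact sets.

Constant parameters, measurable disturbance signals and $C^1$ state-dependent disturbances are all covered. No derivative bound is known to the designer.

### C. Strategies and Feasibility

**Definition 2.** A *strategy* from $z_0=(t_0,x_0)$ on $[t_0,\tau]$ against $\mathcal W_j$ consists of a partition $t_0<t_1<\dots<t_l=\tau$, a compact convex set $\mathcal U_0\subset\mathcal U$, and a map from measurable signals $w:[t_0,\tau]\to\mathcal W_j$ to measurable inputs $u:[t_0,\tau]\to\mathcal U_0$. The input on $[t_i,t_{i+1})$ may depend only on $w$ on $[t_0,t_i)$.

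The *tube* of the strategy is the closure of the union of the graphs of all resulting trajectories. The strategy *keeps the state in* an open set if all trajectories exist on $[t_0,\tau]$ and the tube is a compact subset of that set.

Every sampled-data controller with bounded output defines a strategy, whether it is switched, adaptive or based on planning.

**Definition 3.** Let $T\le\infty$. An open set $\mathcal O\subset(-\infty,T)\times X$, bounded on bounded time intervals, is *defensible* if the following holds. For every $(t,x)\in\mathcal O$, every $j$ and every $\tau\in(t,T)$, some strategy from $(t,x)$ on $[t,\tau]$ against $\mathcal W_j$ keeps the state in $\mathcal O$.

### D. Control Problem Statement and Major Challenge

Given a defensible set $\mathcal O$, we seek a smooth law $u=k(t,x)\in\mathcal U$ that keeps almost every initial state in $\mathcal O$, for every plant.

The difficulty is that strategies make discrete choices. An average of "pass left" and "pass right" may steer into a cone, and smoothing a strategy may create traps that attract open sets of states. These traps must be excluded for all plants at once.

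## III. SOFT-AIMING CONTROL SCHEME

### A. Core Logic of the Scheme

Consider potentials $V_i$ and closed-loop fields $v_i$. Blend them with softmax weights:

$$\theta_i=\frac{e^{-KV_i}}{\sum_l e^{-KV_l}},\qquad v=\sum_i\theta_iv_i,\qquad V=-\frac1K\ln\sum_ie^{-KV_i}.$$

Since $\nabla\theta_i=-K\theta_i(\nabla V_i-\nabla V)$, the derivative of $V$ along $v$ is

$$\dot V=\sum_i\theta_i(\partial_tV_i+\nabla V_i\cdot v_i)+\frac1K\Big(\operatorname{div}v-\sum_i\theta_i\operatorname{div}v_i\Big). \tag{4}$$

The first sum is negative if the laws that carry the weight decrease their own potentials. For large $K$, the blend can then increase $V$ only by expanding volume rapidly. In a bounded region, few initial states can undergo such expansion. This holds whatever the plant is.

To use this observation, call a smooth map $P=(p,q)$ with values in $\mathbb R\times\mathbb R^{n_u}$ a *pair* if $p\ge0$ and $q\in p\,\mathcal U$. Pairs form a convex cone. Where $p>0$, a pair defines the feedback $q/p\in\mathcal U$. Put

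$$|P|=p+\|q\|,\qquad \mathcal L_wP=\partial_tp+\nabla p\cdot f(z,w)+\sum_a\nabla q_a\cdot G_a(z,w). \tag{5}$$

The operator $\mathcal L_w$ is linear in $P$ and affine in $(f,G)$. It contains no derivative of the plant.

### B. The Aiming Inequality

**Lemma 1** (cf. [13], [14]). Let $\mathcal B$ be the compact tube of a strategy on $[t_0,\tau']$ against $\mathcal W_j$. Let $\zeta=(s,y)\in\mathcal B$ be a nearest point to $z$, with $s<\tau'$. Then some $u\in\mathcal U_0$ satisfies

$$(z-\zeta)\cdot F(\zeta,u,w)\le0\qquad\text{for all }w\in\mathcal W_j. \tag{6}$$

*Proof.* Put $e=z-\zeta$. Since $\zeta$ is a nearest point,

$$e\cdot(\zeta'-\zeta)\le\tfrac12\|\zeta'-\zeta\|^2\qquad(\zeta'\in\mathcal B). \tag{7}$$

Suppose that $c=\min_u\max_w e\cdot F(\zeta,u,w)>0$. By compactness there is a finite-valued Borel map $\hat w:\mathcal U_0\to\mathcal W_j$ such that $e\cdot F(\zeta',u,\hat w(u))\ge c/2$ for all $u\in\mathcal U_0$ and all $\zeta'$ near $\zeta$.

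Let $S$ bound $\|F\|$ on $\mathcal B\times\mathcal U_0\times\mathcal W_j$. The trajectories are $S$-Lipschitz, so there are trajectories $z_n$ with $z_n(s)\to\zeta$. Take a small $\Delta>0$ with $[s,s+\Delta]\subset[t_i,t_{i+1})$ for some $i$. Changing the disturbance from time $s$ onward does not change the input $u_n$ on this interval. We may therefore use the disturbance $\hat w(u_n(t))$ there. For large $n$ this gives

$$e\cdot\big(z_n(s+\Delta)-z_n(s)\big)\ge c\Delta/2.$$

Applying (7) and letting $n\to\infty$ yields $c\Delta\le S^2\Delta^2$, which is false for small $\Delta$. ∎

### C. Blending Along One Tube

**Lemma 2.** Let $\mathcal B$ be the compact tube of a strategy from $z_0$ on $[t_0,\tau']$ against $\mathcal W_j$. Let $\mathcal N$ be an open neighborhood of $\mathcal B$, let $t_0\le\tau<\tau'$, and let $C>0$. There is a pair $P$ with compact support in $\mathcal N$ such that $p(z_0)>0$ and

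$$\mathcal L_wP\ge C|P|\qquad\text{on }\{t\le\tau\},\text{ for all }w\in\mathcal W_j. \tag{8}$$

*Proof.* **Step 1: local barriers.** Choose $r_0\in(0,\tau'-\tau)$ such that the compact set $\mathcal N_0=\{z:\operatorname{dist}(z,\mathcal B)\le r_0\}$ lies in $\mathcal N$. Let $L$ be a Lipschitz constant of $F(\cdot,u,w)$ on $\mathcal N_0$, uniform over $\mathcal U_0\times\mathcal W_j$. Put $\lambda=2L+1$, and choose $\eta>0$ with $\eta e^{\lambda t}<r_0^2$ on $\mathcal N_0$. Define

$$h_\zeta(z)=\eta e^{\lambda t}-\|z-\zeta\|^2,\qquad h=\max_{\zeta\in\mathcal B}h_\zeta,\qquad \mathcal Q=\{z\in\mathcal N_0:t\le\tau,\ h(z)\ge0\}.$$

Let $z\in\mathcal Q$ and $h_\zeta(z)=h(z)$. Then $\zeta$ is a nearest point to $z$, and its time is at most $\tau+r_0<\tau'$. The input from Lemma 1 gives, for all $w\in\mathcal W_j$,

$$dh_\zeta(z)\cdot F(z,u,w)\ge\lambda\eta e^{\lambda t}-2L\|z-\zeta\|^2\ge\eta e^{\lambda t}\ge4c,$$

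where $c=\frac14\min_{\mathcal N_0}\eta e^{\lambda t}>0$.

The function $(z,\zeta)\mapsto\max_u\min_w dh_\zeta(z)\cdot F(z,u,w)$ is continuous on the compact set $\mathcal Q\times\mathcal B$. Hence there is $\mu>0$ such that it exceeds $3c$ whenever $h_\zeta(z)\ge h(z)-2\mu$.

**Step 2: local feedbacks.** Choose $\zeta_1=z_0,\zeta_2,\dots,\zeta_n\in\mathcal B$ so that, with $h_i=h_{\zeta_i}$,

$$\hat h:=\max_ih_i\ge h-\mu\quad\text{on }\mathcal N_0.$$

On the compact set $\mathcal Q_i=\{z\in\mathcal Q:h_i\ge\hat h-\mu\}$ we have $h_i\ge h-2\mu$. Thus near each point of $\mathcal Q_i$, some constant input gives $dh_i\cdot F>2c$ for all $w$. Since $F$ is affine in $u$ and $\mathcal U_0$ is convex, a partition of unity gives a smooth $k_i:\mathbb R\times X\to\mathcal U_0$ with

$$dh_i\cdot F(z,k_i(z),w)\ge2c\qquad(z\in\mathcal Q_i,\ w\in\mathcal W_j). \tag{9}$$

**Step 3: blending.** For $K\ge1$, let $\beta(s)=e^{Ks-1/s}$ for $s>0$ and $\beta(s)=0$ otherwise. Set

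$$p=\sum_i\beta(h_i),\qquad q=\sum_i\beta(h_i)k_i \tag{10}$$

on $\mathcal N_0$, and $P=0$ elsewhere. The compact set $\mathcal N_0\cap\{h\ge0\}$ lies in the interior of $\mathcal N_0$. So $P$ is a smooth pair with compact support in $\mathcal N$, and $p(z_0)>0$.

We have $\beta'\ge K\beta$ and $\beta'(s)\le(K+1)e^{Ks}$. For $s'>\mu$ we also have $\beta'(s')\ge Ke^{Ks'-1/\mu}$. Therefore

$$\beta'(s)\le\epsilon_K\beta'(s')\quad\text{whenever }s\le s'-\mu,\qquad \epsilon_K=2e^{1/\mu-K\mu}. \tag{11}$$

Let $\Gamma$ bound both $|dh_i\cdot F(z,k_i,w)|$ and $|\sum_a\nabla k_{i,a}\cdot G_a|+C(1+\|k_i\|)$ on $\mathcal Q\times\mathcal W_j$, for all $i$. It does not depend on $K$. Differentiating (10) gives, on $\mathcal Q$,

$$\mathcal L_wP-C|P|\ge\sum_i\beta'(h_i)\Big[dh_i\cdot F(z,k_i,w)-\frac\Gamma K\Big].$$

Take $K\ge\Gamma/c$. By (9), each term with $z\in\mathcal Q_i$ is at least $c\beta'(h_i)\ge0$, and one such term has $h_i=\hat h$. By (11), each remaining term is at least $-2\Gamma\epsilon_K\beta'(\hat h)$. The sum is therefore at least

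$$(c-2n\Gamma\epsilon_K)\,\beta'(\hat h),$$

which is nonnegative for large $K$. Near a point of $\{t\le\tau\}\setminus\mathcal Q$, the pair vanishes identically. ∎

## IV. COMPOSITE CONTROLLER DESIGN

### A. Extension over the Whole Horizon

Inequality (8) may fail near the end of a tube. This defect can be absorbed by tubes that start there.

**Lemma 3.** Let $\mathcal O$ be defensible, $\mathcal K\subset\mathcal O$ compact, and $j\ge1$. There is a pair $P$ on $\mathcal O$ with $p>0$ on $\mathcal K$ and

$$\mathcal L_wP\ge j|P|\qquad\text{on }\mathcal O,\text{ for all }w\in\mathcal W_j, \tag{12}$$

such that $\operatorname{supp}P\cap\{t\le\tau\}$ is a compact subset of $\mathcal O$ for every $\tau<T$.

*Proof.* The map $E_w(P)=\mathcal L_wP-j|P|$ is superadditive and positively homogeneous. Let $\mathcal K'\subset\mathcal O\cap\{s<t\le\tau\}$ be compact, with $\tau<T$. Apply Lemma 2 at each of its points, with $C=j+1$ and $\mathcal N=\mathcal O\cap\{t>s\}$. A finite sum of the resulting pairs is a pair $P'$, compactly supported in $\mathcal O\cap\{t>s\}$, with

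$$p'>0\text{ on }\mathcal K',\qquad E_w(P')\ge p'\text{ on }\{t\le\tau\}. \tag{13}$$

Choose $\tau_1<T$ beyond all times in $\mathcal K$, put $\tau_0=\tau_1-1$, and let $P_1$ be such a pair for $\mathcal K$ and $\tau_1$.

Suppose that $P_n$ is compactly supported in $\mathcal O$ and $E_w(P_n)\ge0$ on $\{t\le\tau_n\}$. Then $E_w(P_n)$ can be negative only on $\mathcal K'=\operatorname{supp}P_n\cap\{t\ge\tau_n\}$, where it is bounded uniformly in $w\in\mathcal W_j$. Choose $\tau_{n+1}\in(\tau_n,T)$ beyond all times in $\mathcal K'$, arranging that $\tau_n\to T$. Take $P'$ as in (13) with $s=\tau_{n-1}$ and $\tau=\tau_{n+1}$. For large $A$, the pair $P_{n+1}=P_n+AP'$ satisfies $E_w(P_{n+1})\ge0$ on $\{t\le\tau_{n+1}\}$.

The sequence $P_n$ is eventually constant on each set $\{t\le\tau\}$ with $\tau<T$. Its limit is the required pair. ∎

### B. Controller Derivation

Fix a smooth function $\Psi:\mathcal O\to[0,\infty)$ with compact sublevel sets, and times $T_j\uparrow T$. Let $P^j$ be the pair from Lemma 3 for $\mathcal K_j=\{\Psi\le j\}$ and level $j$. Choose $\alpha_j>0$ so small that

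$$\alpha_j\|P^j\|_{C^j(\mathcal K_j)}\le2^{-j},\qquad \alpha_j\int_{\mathcal O\cap\{t\le T_j\}}\|d\Psi\|\,|P^j|\le2^{-j}.$$

The control law is

$$u=k(t,x)=\frac{q(t,x)}{p(t,x)},\qquad P=(p,q)=\sum_j\alpha_jP^j. \tag{14}$$

The series converges with all derivatives on compact sets, and $p>0$ on $\mathcal O$. Hence $k$ is smooth, and it takes values in the closed convex set $\mathcal U$. Moreover,

$$\int_{\mathcal O\cap\{t\le\tau\}}\|d\Psi\|\,|P|<\infty\qquad(\tau<T). \tag{15}$$

## V. SAFETY AND CONVERGENCE ANALYSIS

### A. Main Result

**Theorem 1.** Let Assumption 1 hold and let $\mathcal O$ be defensible. The smooth feedback (14) has the following properties.

(i) For every plant of any level, every $t_0<T$, and almost every $x_0\in\mathcal O(t_0)$, the closed-loop solution exists and remains in $\mathcal O$ on $[t_0,T)$.

(ii) Fix $t_0<\tau<T$, a compact $\mathcal K\subset\mathcal O(t_0)$, a level $j_0$, and $D,\varepsilon>0$. There is a compact $\mathcal K'\subset\mathcal O$ with the following property. For every plant of level $j_0$ with $|\operatorname{div}\tilde f|\le D$ and $\|\operatorname{div}\tilde G\|\le D$ on $\mathcal O\cap\{t_0\le t\le\tau\}$, the initial states in $\mathcal K$ whose solutions leave $\mathcal K'$ by time $\tau$ have volume at most $\varepsilon$.

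Here $\operatorname{div}\tilde G$ is the vector of divergences of the columns.

*Proof.* Fix a plant of level $j_0$ and times $t_0<\tau<T$, and work on $\mathcal O\cap\{t_0\le t\le\tau\}$. This set is bounded, so a bound $D$ as in (ii) exists. Let $\tilde{\mathcal L}$ be (5) with the coefficients of the plant, and let $v=\tilde f+\tilde Gk$. Since $pv=p\tilde f+\tilde Gq$,

$$\partial_tp+\operatorname{div}(pv)=\tilde{\mathcal L}P+p\operatorname{div}\tilde f+q\cdot\operatorname{div}\tilde G\ge\sum_j\alpha_j\big(\tilde{\mathcal L}P^j-D|P^j|\big).$$

Inequality (12) passes to convex combinations of $(f,G)$. Thus all terms with $j\ge\max(j_0,D)$ are nonnegative. The finitely many other terms are bounded and supported in a compact subset of $\mathcal O$, on which $p$ has a positive minimum. Consequently

$$\partial_tp+\operatorname{div}(pv)\ge-C_0\,p, \tag{16}$$

where $C_0\ge0$ depends on the plant only through $j_0$ and $D$.

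Let $\Phi_t(x)$, $t_0\le t<t^+(x)$, be the maximal solution in $\mathcal O$ from $(t_0,x)$. The map $\Phi_t$ is a $C^1$ diffeomorphism from the open set $\{t^+>t\}$ onto a subset of $\mathcal O(t)$. By Liouville's formula and (16), the function $e^{C_0t}p(t,\Phi_tx)\operatorname{Jac}\Phi_t(x)$ is nondecreasing in $t$. Hence

$$p(t_0,x)\le e^{C_0(\tau-t_0)}\,p(t,\Phi_tx)\operatorname{Jac}\Phi_t(x). \tag{17}$$

Define the total variation of $\Psi$ along the solution:

$$\Upsilon(x)=\int_{t_0}^{\min(\tau,t^+(x))}\Big|\frac d{dt}\Psi(t,\Phi_tx)\Big|\,dt.$$

Tonelli's theorem, (17), and the change of variables $y=\Phi_tx$ give

$$\int_{\mathcal O(t_0)}p(t_0,x)\Upsilon(x)\,dx\le e^{C_0(\tau-t_0)}\int_{t_0}^\tau\!\int_{\mathcal O(t)}\|d\Psi\|(1+\|v\|)\,p\,dy\,dt. \tag{18}$$

The quantity $(1+\|v\|)p$ is at most $|P|$ times a constant that depends on the plant only through $j_0$. By (15), the right side of (18) is finite.

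Thus $\Upsilon(x)<\infty$ for almost every $x$. For such $x$, the solution stays in a compact sublevel set of $\Psi$ up to time $\min(\tau,t^+(x))$. Maximality then forces $t^+(x)>\tau$. Taking a sequence $\tau\uparrow T$ proves (i).

The bound in (18) is uniform over the plants in (ii), and $p(t_0,\cdot)$ has a positive minimum on $\mathcal K$. Markov's inequality proves (ii), with $\mathcal K'$ a sufficiently large sublevel set of $\Psi$. ∎

### B. Exactness of the Hypothesis

Let $T<\infty$ and $\mathcal W_j=\mathcal W$. For an open constraint set $\mathcal A\subset\mathbb R\times X$, define the *strictly feasible set* $\mathcal F(\mathcal A)$. It consists of the points $(t,x)$ with $t<T$ from which some strategy on $[t,T]$ keeps the state in $\mathcal A$.

**Theorem 2.** Let $T<\infty$ and $\mathcal W_j=\mathcal W$.

(a) If $\mathcal A$ is open and bounded on bounded time intervals, then $\mathcal F(\mathcal A)$ is defensible. Hence Theorem 1 applies to all of it.

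(b) Let $\mathcal U$ be compact. Let $\mathcal O\subset(-\infty,T)\times X$ be open and bounded on bounded time intervals, and suppose that some smooth $k:\mathcal O\to\mathcal U$ has property (i) of Theorem 1. Then $\mathcal O\subset\mathcal F(\mathcal A)$ for every open $\mathcal A\supset\overline{\mathcal O}$.

*Proof.* (a) Let $\mathcal B\subset\mathcal A$ be the tube of a strategy from a point of $\mathcal F(\mathcal A)$. From each point $\zeta$ on one of its trajectories, fixing the past disturbance gives a continuation strategy with tube inside $\mathcal B$.

Use this same map from disturbances to inputs at a nearby initial point. If the initial time is earlier, prepend a constant input. If it is later, first move $\zeta$ forward along a trajectory. By Gronwall's inequality, there is $r_0>0$, independent of $\zeta$, such that this strategy keeps the state in $\mathcal A$ from every point within $r_0$ of $\zeta$ with $t<T$.

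So $\mathcal F(\mathcal A)$ contains the part with $t<T$ of the open $r_0$-neighborhood of $\mathcal B$. It is therefore open and defensible.

(b) Fix $z_0=(t_0,x_0)\in\mathcal O$ and let $\mathcal B=\overline{\mathcal O}\cap\{t\ge t_0\}$, a compact set. We claim that (6) holds for $\mathcal B$, with $\mathcal U_0=\mathcal U$, at every nearest point $\zeta$ whose time $s$ is less than $T$.

Suppose not. By the minimax theorem, some finite convex combination of the systems $(f,G)(\cdot,w)$ has velocity $\tilde F$ with $(z-\zeta)\cdot\tilde F\ge c>0$ near $\zeta$, for all $u\in\mathcal U$. This combination is a plant. By (i), it has solutions that start arbitrarily near $\zeta$ and remain in $\mathcal O$ until $T$. Evaluating them at time $s+\Delta$ contradicts (7), as in Lemma 1.

Now use extremal aiming [13] on a uniform partition of mesh $\Delta$. At time $t_i$, select a nearest point $\zeta_i\in\mathcal B$, at distance $d_i$, and hold an input satisfying (6). On a fixed compact neighborhood of $\mathcal B$, let $L$ be a Lipschitz constant and $S$ a bound for $F$. For $t\in[t_i,t_{i+1}]$,

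$$\|z(t)-\zeta_i\|^2\le d_i^2+2Ld_i(d_i+S\Delta)\Delta+S^2\Delta^2.$$

Since $d_0=0$, iteration gives distance $O(\sqrt\Delta)$ from $\mathcal B$. If some $\zeta_i$ has time $T$, only $O(\sqrt\Delta)$ time remains, and any constant input preserves this estimate. For small $\Delta$, the strategy keeps the state in $\mathcal A$. ∎

### C. Time-Invariant Feedback

Let $\mathcal D\subset X$ be an open safe domain, possibly unbounded. Let $\mathcal T\subset\mathcal D$ be a nonempty compact target, and put $\ell(x)=\operatorname{dist}(x,\mathcal T)$.

**Assumption 2** (Robust asymptotic controllability). The maps $f,G$ do not depend on $t$, and $\mathcal W_j=\mathcal W$. For each $x\in\mathcal D$ and $\varepsilon>0$, some strategy from $(0,x)$ keeps the state in $\mathbb R\times\mathcal D$ and has the final slice of its tube in $\{\ell<\varepsilon\}$. For each $r_0>0$ there is $\delta(r_0)>0$ such that, when $\ell(x)\le\delta(r_0)$, these strategies can be chosen to keep the state in $\{\ell<r_0\}$.

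**Theorem 3.** Under Assumptions 1 and 2, there is a smooth $k:\mathcal D\setminus\mathcal T\to\mathcal U$ with the following property. For each constant $w\in\mathcal W$ and almost every $x_0\in\mathcal D\setminus\mathcal T$, the maximal closed-loop solution in $\mathcal D\setminus\mathcal T$ converges to $\mathcal T$, in finite or infinite time.

*Proof.* For a time-independent pair, put $\sigma_w(P)=\operatorname{div}(pf+Gq)$.

**Step 1: removing time.** Fix $x\in\mathcal D$ and $\varepsilon>0$, and take a tube on $[0,\tau']$ from Assumption 2. For $\tau$ close to $\tau'$, it has a bounded open neighborhood $\mathcal N\subset\mathbb R\times\mathcal D$ with $\mathcal N\cap\{t\ge\tau\}\subset\{\ell<\varepsilon\}$.

Apply Lemma 2, choosing $C$ so that $C-1$ bounds $|\operatorname{div}f|$ and $\|\operatorname{div}G\|$ on $\mathcal N\times\mathcal W$. Then $\bar P=\int P\,dt$ is a pair with compact support in $\mathcal D$, and $\bar p(x)>0$. Since $\int\partial_tp\,dt=0$,

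$$\sigma_w(\bar P)=\int\big(\mathcal L_wP+p\operatorname{div}f+q\cdot\operatorname{div}G\big)\,dt\ge\bar p\qquad\text{on }\{\ell\ge\varepsilon\}. \tag{19}$$

If $\ell(x)\le\delta(r_0)$, the support can be placed in $\{\ell<r_0\}$.

**Step 2: summation.** Let $\mathcal K\subset\mathcal D\setminus\mathcal T$ be compact. Choose $\delta_n\downarrow0$ with $\delta_n\le\delta(1/n)$ and $\delta_1\le\min_{\mathcal K}\ell$. A finite sum of pairs (19) gives $P_1$ with $\sigma_w(P_1)\ge0$ on $\{\ell\ge\delta_1\}$, and with $p_1>0$ and $\sigma_w(P_1)>0$ on $\mathcal K$.

Given $P_n$, take a finite sum of pairs (19) with $\varepsilon=\delta_{n+1}$, supported in $\{\ell<1/n\}$, whose first component is positive on

$$\operatorname{supp}P_n\cap\{\delta_{n+1}\le\ell\le\delta_n\}.$$

Adding a large multiple of this sum to $P_n$ gives $P_{n+1}$ with $\sigma_w(P_{n+1})\ge\max(0,\sigma_w(P_n))$ on $\{\ell\ge\delta_{n+1}\}$, for all $w$. The limit is a pair on $\mathcal D\setminus\mathcal T$ with $\sigma_w\ge0$ everywhere and $p,\sigma_w>0$ on $\mathcal K$. Its support meets each set $\{\ell\ge\varepsilon\}$ in a compact subset of $\mathcal D$.

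Let $\Psi:\mathcal D\to[0,\infty)$ be smooth with compact sublevel sets, and put $\gamma=1+(1+\|d\Psi\|)\max_w(\|f\|+\|G\|)$. Sum the limit pairs over a compact exhaustion of $\mathcal D\setminus\mathcal T$, with small weights as in (14). This gives a pair with $p>0$ and $\sigma_w(P)>0$ everywhere, and

$$\int_{\{\ell\ge\varepsilon\}}\gamma\,|P|<\infty\qquad(\varepsilon>0). \tag{20}$$

Set $k=q/p$.

**Step 3: convergence.** Fix $w$, and write $\sigma=\sigma_w(P)$. Let $\Phi$ be the flow of $v=f+Gk$ on $\mathcal D\setminus\mathcal T$, with maximal intervals $(-t^-,t^+)$. Liouville's formula gives

$$\frac d{dt}\big[p(\Phi_{-t}y)\operatorname{Jac}\Phi_{-t}(y)\big]=-\sigma(\Phi_{-t}y)\operatorname{Jac}\Phi_{-t}(y).$$

Therefore, for every Borel function $g\ge0$,

$$\int\sigma(x)\int_0^{t^+(x)}g(\Phi_tx)\,dt\,dx=\int g(y)\int_0^{t^-(y)}\sigma(\Phi_{-t}y)\operatorname{Jac}\Phi_{-t}(y)\,dt\,dy\le\int g\,p.$$

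Take $g=\mathbf 1_{\{\ell\ge\varepsilon\}}\big(1+(1+\|d\Psi\|)\|v\|\big)$ for $\varepsilon=1,\frac12,\frac13,\dots$ By (20), almost every solution accumulates finite time, finite length and finite variation of $\Psi$ in each set $\{\ell\ge\varepsilon\}$.

Such a solution crosses between $\ell=\varepsilon$ and $\ell=2\varepsilon$ only finitely often. So eventually $\ell\le2\varepsilon$, or eventually $\ell\ge\varepsilon$. In the second case $t^+<\infty$ and the solution stays in a compact subset of $\mathcal D\setminus\mathcal T$, contradicting maximality. Hence $\ell\to0$. ∎

## VI. APPLICATION TO BORESIGHT ALIGNMENT

Let $\mathcal O_{\rm kin}$ be the set of $(t,R,\omega)$ from which some $C^1$ attitude path, with that initial attitude and rate, satisfies (2) on $[t,\infty)$. This set does not involve $J$ or $d$. Outside it, no locally integrable torque can satisfy (2) for all later times, even with complete knowledge of the plant.

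**Theorem 4.** Consider (1) and (2), with $J$ constant and $d(t)$ bounded and measurable.

(a) Without a torque limit, $\mathcal O_{\rm kin}$ is open, and there is one smooth feedback $u=k(t,R,\omega)$ on it with the following property. For every $J$, every $d$, every $t_0$, and almost every initial state in $\mathcal O_{\rm kin}(t_0)$, the solution satisfies (2) for all $t\ge t_0$.

(b) Suppose that $|u_i|\le\bar u$ with $\bar u>0$, that $(J,d(t))$ lies in a known compact set $\mathcal W$, and that $T<\infty$. The same conclusion holds on $[t_0,T)$, within the torque limit, on the strictly feasible set of (2).

(c) In either case, fix any initial point of the respective set, including a state at rest. Apply $u=a_0+a_1(t-t_0)/\delta$ on $[t_0,t_0+\delta]$, with $(a_0,a_1)$ uniformly distributed in a small ball about $0\in\mathbb R^6$, and then apply $k$. For each fixed $J$ and $d$ and each sufficiently small $\delta$, the constraints hold with probability one. The threshold for $\delta$ depends on the plant only through bounds on $J$, $J^{-1}$ and $d$.

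*Proof.* (a) Take $X=SO(3)\times\mathbb R^3$, $\mathcal U=\mathbb R^3$, $T=\infty$, and

$$\mathcal W_j=\{(J,d):j^{-1}I\preceq J\preceq jI,\ \|d\|\le j\}.$$

By Theorem 1, it suffices to show that $\mathcal O_{\rm kin}$ is defensible.

Let $(R_*,\omega_*)$ be an admissible path from $z_0\in\mathcal O_{\rm kin}$, extended slightly backward at constant rate. Let $\chi$ be a smooth cutoff equal to $1$ near $t_0$ and $0$ after $t_0+1$. Any nearby initial data at time $t'$ are matched by a path

$$R_*(t)\exp\big(\chi(t)\,(\xi_0+(t-t')\xi_1)^\times\big)$$

with small $\xi_0,\xi_1\in\mathbb R^3$. This is a $C^1$-small change on a compact interval, so it preserves (2). Thus $\mathcal O_{\rm kin}$ is open. It also contains the graph of the path on $[t_0,\infty)$.

Fix $j$, $\tau>t_0$ and $\varepsilon\in(0,1)$. Choose a smooth $\omega_r$ within $\varepsilon$ of $\omega_*$ on $[t_0,\tau]$, with the same initial value. Put $e=\omega-\omega_r$, and apply $u=-\kappa e(t_i)$ on a partition of mesh $\Delta$. While $\|e\|\le1$,

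$$\dot e=-\kappa J^{-1}e(t_i)+\xi,\qquad\|\xi\|\le C_1,$$

where $C_1$ is independent of $\kappa$ and $\Delta$. This holds even if $(J,d)$ varies measurably in $\mathcal W_j$. Hence

$$e\cdot\dot e\le-\frac\kappa j\|e\|^2+\|e\|\big(C_1+j\kappa(j\kappa+C_1)\Delta\big).$$

Choose $\kappa=j(C_1+2)/\varepsilon$, and then $\Delta$ with $j\kappa(j\kappa+C_1)\Delta\le1$. It follows that $\|e\|\le\varepsilon$ throughout.

Since $\frac d{dt}(RR_*^{\mathsf T})=R(\omega-\omega_*)^\times R_*^{\mathsf T}$, the angle between $R$ and $R_*$ is at most $2\varepsilon(\tau-t_0)$. For small $\varepsilon$, this strategy keeps the state in $\mathcal O_{\rm kin}$.

(b) This is Theorem 2(a) combined with Theorem 1.

(c) For small $\delta$, the state stays in the open feasible set during the initial input. Consider a variation $(a_0',a_1')$ of the parameters. The variational equation of (1) shows that the terminal rate and attitude vary by

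$$\delta J^{-1}\Big(a_0'+\frac{a_1'}2\Big)+O(\delta^2),\qquad \delta^2J^{-1}\Big(\frac{a_0'}2+\frac{a_1'}6\Big)+O(\delta^3),$$

respectively. The errors are uniform for unit variations under the stated bounds. Since $\frac16-\frac14\ne0$, the endpoint map is a local diffeomorphism for small $\delta$. The state at time $t_0+\delta$ therefore has an absolutely continuous law, and it avoids the exceptional null set with probability one. ∎

## VII. FURTHER DISCUSSION

**1. The null set cannot in general be removed.** This is the usual topological obstruction [10]. Suppose that two cone axes $c_1,c_2$ are fixed, and that the feasible initial states contain a loop whose boresight image is not contractible in $\mathbb S^2\setminus\{c_1,c_2\}$. Suppose also that the envelope later confines the boresight to a cap containing neither axis. If a closed loop depending continuously on the initial state succeeded on the whole loop, it would contract that image. So at least one state fails.

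**2. Order of the quantifiers.** The controller is chosen first, then the plant, and then the initial state. No guarantee is claimed against a disturbance selected with exact knowledge of the initial state, or against one that reacts discontinuously to the state.

**3. Convexity.** When $\mathcal W_j=\mathcal W$, the pair (14) satisfies $q\in p\,\mathcal U$ and $\mathcal L_wP\ge|P|$ for all $w$. These conditions and (15) are convex in $(p,q)$. Thus every defensible set has a solution of this convex system, even when topology excludes a smooth Lyapunov-barrier function.

**4. Limitations.** The construction uses countably many feasible tubes and gives no complexity bound. The derivatives of $k$ may be unbounded near the boundary of $\mathcal O$, and Theorem 4(a) gives no uniform torque bound. In Theorem 4(b), feasibility is defined against time-varying uncertainty, so a controller that identifies a constant inertia may serve additional states. Theorem 3 asserts convergence, not Lyapunov stability.

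## VIII. CONCLUSION

For uncertain control-affine systems with convex inputs, a single smooth memoryless feedback keeps almost every state of a defensible set inside that set, for each plant that is $C^1$ in the state. The mechanism is that softmax blending can lose barrier value only by expanding volume. For boresight alignment without a torque limit, safety and accuracy therefore conflict, apart from a null set, only when no attitude path satisfies both. Efficient computation of the pair $(p,q)$ is a natural next problem.

## REFERENCES

[1] J. Lei, T. Meng, K. Wang, W. Wang, S. Sun, and L. Wang, "Adaptive reduced-attitude control for spacecraft boresight alignment with safety constraints and accuracy requirements," arXiv:2305.19645, 2023.

[2] C. P. Bechlioulis and G. A. Rovithakis, "Robust adaptive control of feedback linearizable MIMO nonlinear systems with prescribed performance," *IEEE Trans. Autom. Control*, vol. 53, 2008.

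[3] A. Ilchmann, E. P. Ryan, and C. J. Sangwin, "Tracking with prescribed transient behaviour," *ESAIM Control Optim. Calc. Var.*, vol. 7, 2002.

[4] D. E. Koditschek and E. Rimon, "Robot navigation functions on manifolds with boundary," *Adv. Appl. Math.*, vol. 11, 1990.

[5] C. K. Verginis and D. V. Dimarogonas, "Adaptive robot navigation with collision avoidance subject to 2nd-order uncertain dynamics," arXiv:2005.12599, 2020.

[6] X. Shao, H. Yang, H. Li, Z. Zuo, J. G. Romero, and Q. Hu, "Prescribed-time boresight control of spacecraft under pointing constraints," arXiv:2504.04312, 2025.

[7] M. Sawant and A. Tayebi, "Dynamic constrained stabilization on the n-sphere," arXiv:2603.27382, 2026.

[8] F. Mehdifar, C. P. Bechlioulis, and D. V. Dimarogonas, "Funnel control under hard and soft output constraints," arXiv:2208.02006, 2022.

[9] C. K. Verginis, D. V. Dimarogonas, and L. E. Kavraki, "KDF: Kinodynamic motion planning via geometric sampling-based algorithms and funnel control," arXiv:2104.11917, 2021.

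[10] E. D. Sontag, "Stability and stabilization: Discontinuities and the effect of disturbances," arXiv:math/9902026, 1999.

[11] P. Mestres and J. Cortés, "Converse theorems for certificates of safety and stability," arXiv:2406.14823, 2024.

[12] T. Quartz, M. Fitzsimmons, and J. Liu, "A converse control Lyapunov theorem for joint safety and stability," arXiv:2509.12182, 2025.

[13] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*. Springer, 1988.

[14] P. Cardaliaguet, "A differential game with two players and one target," *SIAM J. Control Optim.*, vol. 34, 1996.

[15] F. H. Clarke, Yu. S. Ledyaev, E. D. Sontag, and A. I. Subbotin, "Asymptotic controllability implies feedback stabilization," *IEEE Trans. Autom. Control*, vol. 42, 1997.

[16] C. Prieur, R. Goebel, and A. R. Teel, "Hybrid feedback control and robust stabilization of nonlinear systems," *IEEE Trans. Autom. Control*, vol. 52, 2007.

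[17] A. Rantzer, "A dual to Lyapunov's stability theorem," *Syst. Control Lett.*, vol. 42, 2001.

[18] A. Rantzer and F. Ceragioli, "Smooth blending of nonlinear controllers using density functions," in *Proc. European Control Conf.*, 2001.

[19] S. Prajna and A. Rantzer, "Convex programs for temporal verification of nonlinear dynamical systems," *SIAM J. Control Optim.*, vol. 46, 2007.

[20] D. Angeli, "An almost global notion of input-to-state stability," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[21] L. Rifford, "Stratified semiconcave control-Lyapunov functions and the stabilization problem," *Ann. Inst. H. Poincaré Anal. Non Linéaire*, vol. 22, 2005.
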